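# Local DKW bounds and peeling are optimal up to a constant among rank-based time-uniform bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much can be gained over the method of Maillard (2021), which builds confidence bands from exact local Dvoretzky–Kiefer–Wolfowitz (DKW) probabilities, a reflection inequality, and a union bound over windows and epochs. We consider i.i.d. samples from a continuous distribution, and time-uniform bands whose thresholds depend on the sample size and the rank only, but are otherwise arbitrary. We show that if such a band fails with probability $\delta$, below an absolute constant, then it is implied by a family of local DKW statements whose union bound is at most $C\delta$. The constant $C$ is absolute. We do not compute it, but an example shows that it cannot be less than $e$. At equal level, the possible gain in width is at most a factor $1+C/\log(1/\delta)$. The proof rests on a lower bound that determines the failure probability of these bands up to absolute constants, with no regularity assumption in rank or in time. Last, we give an example where, at a fixed sample size $n$ and small $\delta$, every such band bounds the conditional value at risk with a margin of order at least $\sqrt{\log n\,\log\log n}$ times that of a direct method.

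## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. real random variables with continuous cumulative distribution function (CDF) $F$. The variables $F(X_i)$ are uniform on $[0,1]$, and we denote by $U_n$ the empirical CDF of the first $n$ of them. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990), controls $U_n(u)-u$ on all of $[0,1]$. Maillard (2021) gives an exact formula for the local probability
$$\delta_I(n,\epsilon)=\mathbb P\Big(\sup_{u\in I}U_n(u)-u>\epsilon\Big)$$
on any closed interval $I$; see also Epanechnikov (1973). He combines several windows by a union bound to control functionals of $F$. He then obtains time-uniform bands from geometric peeling and a reflection inequality going back to James (1975). Closed-form local bounds were later given by Bartl and Mendelson (2023), Blanchard and Voráček (2023) and Reeve (2024).

Since the formula for $\delta_I$ is exact, any improvement has to come from the way the pieces are assembled. Neighbouring windows and epochs are strongly dependent, so a union bound over both could be wasteful. Other anytime-valid bands have indeed been developed (Howard and Ramdas, 2022; Hultberg et al., 2026; and, with asymptotic minimax results, arXiv:2612.50959).

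To limit what a competitor can achieve, one needs a lower bound on the probability of crossing an arbitrary boundary. The classical results concern particular shapes. The integral test of Chung (1949) treats bands that are flat in $u$, and those of Robbins and Siegmund (1972) and Klass (1984) treat extreme order statistics. For one sample size at a time, sharp asymptotics are known for specific calibrations (Gontscharuk et al., 2016; Moscovich et al., 2016; Dümbgen and Wellner, 2023). For a one-dimensional process, Howard et al. (2021) show that sub-Gaussian mixture boundaries cannot be tightened everywhere. We know of no earlier two-sided estimate for boundaries that are arbitrary in both rank and time.

**Rank-based bands.** Let $\xi_{n,k}$ be the $k$-th smallest of $F(X_1),\dots,F(X_n)$. In this paper, a *band* is a deterministic array $a=(a_{n,k})_{1\le k\le n}$ with values in $[0,1]$. It asserts that $\xi_{n,k}>a_{n,k}$ for all $n$ and $k$, and its *level* is
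$$\delta(a)=\mathbb P(\exists n,k:\ \xi_{n,k}\le a_{n,k}).$$
A zero entry imposes no constraint, so finite horizons and local bands are included. Thresholds that depend on the values or the arrival order of the observations are not. Upper bands follow by the symmetry $u\mapsto1-u$, and two-sided bands by treating each side.

**Outline and contribution.** In Section 2 we show that Maillard's tools reproduce every band of small level, up to a constant factor in the level (Theorem 2). This follows from a two-sided estimate of $\delta(a)$ (Theorem 4). Section 3 illustrates the estimate and shows that a constant factor must be lost. Section 4 turns to the conditional value at risk. The main proofs are in Appendix A.

The general strategy, a second moment over blocks, is that of Erdős (1942) and Chung and Erdős (1952). Counting the blocks met by an irregular time set appears in Khoshnevisan et al. (2006). The main new step is a decorrelation inequality for order statistics of nested samples that holds in the Gaussian, Poisson and large deviation regimes at once (Lemma 10).

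Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2 Optimality of local DKW bands

A *box* $R=([n_1,n_2],I,\epsilon)$ consists of an epoch, a closed interval $I\subset[0,1]$ and a threshold $\epsilon>0$. Its failure event is
$$E_R=\Big\{\max_{n_1\le n\le n_2}\ \sup_{u\in I}\,U_n(u)-u>\epsilon\Big\}.$$
We first recall the maximal inequality of Maillard (2021, Section 5), with leading constant $2$ and peeling ratio $n_2/n_1$.

**Lemma 1 (Reflection).** *Let $q_I=\max_{u\in I}u(1-u)$ and $w_R=n_1\epsilon-\sqrt{2q_I(n_2-n_1)}$. If $w_R>0$, then*
$$\mathbb P(E_R)\le \operatorname{cost}(R):=2\,\delta_I(n_2,w_R/n_2).$$

*Proof.* Stop at the first $n\ge n_1$ with a crossing, at a point $u\in I$. The remaining observations add to $n(U_n(u)-u)$ a centred variable of variance at most $q_I(n_2-n_1)$. By Chebyshev's inequality, the total exceeds $w_R$ with conditional probability at least $1/2$. ∎

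We say that $R$ *covers* the entry $(n,k)$ if $n_1\le n\le n_2$ and some $u\in I$ satisfies $a_{n,k}\le u<k/n-\epsilon$. In that case $\xi_{n,k}\le a_{n,k}$ implies $E_R$. A family of boxes *covers the band* if it covers all nonzero entries. The corresponding local DKW statements then imply the band, and they hold simultaneously with probability at least $1-\sum_R\operatorname{cost}(R)$.

**Theorem 2 (Optimality up to a constant).** *There is an absolute constant $C$ such that every band with $\delta(a)\le1/C$ is covered by a countable family of boxes with $w_R>0$ and*
$$\sum_R\operatorname{cost}(R)\le C\,\delta(a).$$

The boxes may overlap, and the length of an epoch depends on the window. The theorem thus concerns Maillard's method used with this freedom, rather than the single window and single ratio of his time-uniform theorem.

**Corollary 3 (Width at equal level).** *For a suitable absolute constant $C$, if $0<\delta=\delta(a)\le1/C$, then boxes of total cost at most $\delta$ cover a band $a'$ such that, for all $n$ and $k$,*
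$$\frac k{n+1}-a'_{n,k}\le\Big(1+\frac C{\log(1/\delta)}\Big)\Big(\frac k{n+1}-a_{n,k}\Big).$$

**The level of an arbitrary band.** It is convenient to index entries by $x=(k,l)$, where $l=n+1-k$, and to put $m=k+l$. Then $\xi_x$ has the Beta$(k,l)$ law. Let $A_x=\{\xi_x\le a_x\}$ and
$$L_x(u)=k\log\frac k{mu}+l\log\frac l{m(1-u)}.$$
The *exponent* of the entry is $\Lambda_x=L_x(a_x\wedge\frac km)$. Entries with $a_x=0$ are discarded. We group the others into *cells* according to the value of
$$\Big(j,\ \lfloor j\log k\rfloor,\ \lfloor (j\wedge k)\log l\rfloor\Big),\qquad j=\lfloor\Lambda_x\rfloor.$$
Cells with $j\ge1$ are finite. If $k<j$, no other rank has the same value of $\lfloor j\log k\rfloor$, so $j\wedge k$ is determined by the first two coordinates. We set
$$S(a)=\sum_{\text{cells }\mathcal C}\ \max_{x\in\mathcal C}\mathbb P(A_x).$$

**Theorem 4 (Level of an arbitrary band).** *Suppose that all exponents are at least $1$, which is automatic when $\delta(a)$ is below an absolute constant. Then*
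$$\frac{S(a)}{S(a)+C}\le\delta(a)\le C\,S(a),$$
*where the left side is $1$ if $S(a)=\infty$. Further, with $D_x=\Lambda_x\wedge k$,*
$$\mathbb P(A_x)\asymp\frac{e^{-\Lambda_x}}{\sqrt{D_x}+D_x/\sqrt l}.$$

**Sketch of proof.** Each cell can be covered by a bounded number of boxes, each of cost comparable to the probability of a single entry of the cell. For the lower bound, we keep one entry per cell. We write the joint deviation of two entries in two ways by the chain rule for relative entropy. This shows that their joint failure is exponentially unlikely in a suitable distance. That distance saturates at long range, where maximal correlation bounds take over. The number of failing entries then has variance at most a constant times its mean. The full proof is in Appendix A.

**Corollary 5 (Zero–one test).** *If all exponents are at least $1$, the probability that infinitely many $A_x$ occur is $0$ when $S(a)<\infty$, and $1$ when $S(a)=\infty$.*

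## 3 Illustration of the bounds

We first calibrate the time-uniform band of Berk–Jones type, in which all entries have the same exponent.

**Corollary 6 (Constant exponent).** *Let $\Lambda\ge1$ and $N\ge16\Lambda^2$. The band with $\Lambda_x=\Lambda$ for $n\le N$, and no constraint afterwards, has level $\asymp\min\{1,\Lambda^{3/2}e^{-\Lambda}\log^2N\}$.*

*Proof.* Let $j=\lfloor\Lambda\rfloor$. There are at most $Cj^2\log^2N$ cells with $k\ge j$, each contributing at most $Ce^{-\Lambda}/\sqrt j$. For the entries with $j\le k,l\le N/2$, both estimates are two-sided. The ranks $k<j$ contribute at most $Ce^{-\Lambda}\sum_{k<j}\sqrt k\log N$. ∎

The next example shows that the constant of Theorem 2 cannot be removed, even for small levels and with a lossless reflection inequality.

**Proposition 7 (A factor $e$ is lost).** *For every $\kappa<e$ there are bands of arbitrarily small level for which every covering family satisfies $\sum_R\mathbb P(E_R)>\kappa\,\delta(a)$.*

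*Proof.* Fix $\eta>0$ small and $\lambda$ large. We use a single sample size $n$, and put $\mu=\sqrt n$. Define $t_k$ by $k=\mu t_k+\lambda\sqrt\mu(1+t_k)$. Set $a_k=\mu t_k/n$ if $|t_k-1|\le\eta$, and $a_k=0$ otherwise. The process
$$Z_n(t)=\big(nU_n(\mu t/n)-\mu t\big)/\sqrt\mu$$
converges weakly to Brownian motion on $[0,2]$. A failure requires $Z_n$ to reach the line $\lambda(1+t)$, so $\limsup_n\delta(a)\le e^{-2\lambda^2}$.

Let $i\le k$ be the extreme nonzero entries covered by a box $R$, and let $u_i\in I$ be a point witnessing that $i$ is covered. Then $u_i\vee a_k\in I$. Evaluating $U_n$ at this point shows that $E_R$ contains the event $\{U_n(a_k)-a_k\ge i/n-a_i\}$. With $s=t_i$ and $t=t_k$, we get, uniformly in $R$ as $n\to\infty$,
$$\mathbb P(E_R)\ge(1-o(1))\bar\Phi(z),\qquad z=\lambda(1+s)/\sqrt t .$$
Here $\bar\Phi$ and $\varphi$ denote the Gaussian tail and density.

Let $f(r)=\lambda r^{-3/2}\varphi(\lambda(1+r)/\sqrt r)$. For $s\le r\le t$,
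$$\frac{(1+r)^2}r-\frac{(1+s)^2}t=\frac{(r-s)(2+r+s)}r+\frac{(1+s)^2(t-r)}{rt}\ge(4-O(\eta))(t-s).$$
Using $ye^{-y}\le1/e$, and then $z=2\lambda(1+O(\eta))$, we obtain
$$\int_s^tf\le(1+O(\eta))\frac{\varphi(z)}{2e\lambda}\le\big(1+O(\eta+\lambda^{-2})\big)\frac{\bar\Phi(z)}e.$$

The intervals $[s,t]$, enlarged by one grid step on each side, cover $[1-\eta,1+\eta]$. The enlargement is negligible as $n\to\infty$, because $\bar\Phi(z)$ is bounded below for fixed $\lambda$. Finally, $e^{2\lambda^2}f$ is an inverse Gaussian density, which concentrates at $1$ as $\lambda\to\infty$. We conclude by letting $n\to\infty$, then $\lambda\to\infty$, then $\eta\to0$. ∎

## 4 Application to the CVaR and other functionals of the CDF

At each time, a continuous CDF that satisfies the local DKW constraints of Theorem 2 also satisfies those of the band $a$. Maximizing any functional over the first confidence set therefore gives a bound at least as tight as maximizing it over the second. A larger gain requires a method that does not go through a rank-based band. We now show that such a gain is possible.

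Let $X$ take values in $[0,1]$, and let
$$\mathrm{CVaR}_\alpha(F)=\frac1\alpha\int_0^1(\alpha-F(z))_+\,dz=\max_{z\in[0,1]}\Big\{z-\frac1\alpha\mathbb E(z-X)_+\Big\}.$$
Consider a band $(a_k)_{k\le n}$ at a single sample size $n$. We may take it non-decreasing in $k$ without changing its failure event. With $a_0=0$, $X_{(0)}=0$ and $X_{(n+1)}=1$, the upper confidence bound it gives is
$$B(a)=\frac1\alpha\sum_{k=0}^n(X_{(k+1)}-X_{(k)})(\alpha-a_k)_+ .$$

For comparison, recall the inequality of Maurer and Pontil (2009, Theorem 4). For i.i.d. variables in $[0,1]$ with unbiased sample variance $V$, the deviation of the sample mean in a given direction is, with probability at least $1-\delta$, at most
$$r_n(V)=\sqrt{\frac{2V\log(2/\delta)}n}+\frac{7\log(2/\delta)}{3(n-1)}.$$
Apply it to $(z-X_i)_+\le1-X_i$, at a maximizing $z$. With $F_n$ the empirical CDF, this shows that
$$B^\star=\mathrm{CVaR}_\alpha(F_n)+\frac1\alpha\,r_n\Big(\frac1{n-1}\sum_{i\le n}(1-X_i)^2\Big)$$
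is an upper confidence bound of level $\delta$ for every $F$ on $[0,1]$.

**Proposition 8 (The price of using a band).** *Fix $\alpha\in(0,1)$ and $\delta>0$ below an absolute constant. At sample size $n$, let $X$ have quantile function $u\mapsto1-(1+\sqrt n\,u)^{-1/2}$. With probability tending to $1$, every band of level at most $\delta$ satisfies*
$$B(a)-\mathrm{CVaR}_\alpha(F_n)\ge\frac c\alpha\,n^{-3/4}\log n\sqrt{\log\log n},$$
*whereas $B^\star-\mathrm{CVaR}_\alpha(F_n)\le\frac C\alpha n^{-3/4}\sqrt{\log n\,\log(2/\delta)}$.*

*Proof.* The second claim follows from $\mathbb E(1-X)^2=\log(1+\sqrt n)/\sqrt n$ and Chebyshev's inequality.

For the first, consider the dyadic blocks of ranks $[K,2K)\subset[\sqrt n,\alpha n/2]$. For large $n$ there are at least $c\log n$ of them. By Theorem 4, $S(a)\le C$, and an entry of exponent less than $\frac12\log\log n$ has probability at least $c/(\sqrt{\log n}\log\log n)$. A cell meets at most three blocks, so only $o(\log n)$ blocks contain such an entry. On each remaining block, Lemma 9(ii) below gives
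$$k/n-a_k\ge c\sqrt{K\log\log n}\,/n.$$

By Chebyshev's inequality and a union bound, with probability tending to $1$ we have $|n\xi_{n,K}/K-1|\le1/10$ for all dyadic $K\in[\sqrt n,n]$. On this event, $X_{(2K)}-X_{(K)}\ge cn^{1/4}K^{-1/2}$. Each remaining block then contributes at least $c\alpha^{-1}n^{-3/4}\sqrt{\log\log n}$ to $B(a)-\mathrm{CVaR}_\alpha(F_n)$. All other contributions are nonnegative, since $a_k\le k/n$. ∎

## Appendix A. Proofs of the main results

Let $h(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$, so that $L_x(u)=h(k,mu)+h(l,m(1-u))$. From $1-1/r\le\log r\le r-1$ we get
$$h(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2,\qquad h(\alpha,\beta)\le9(\sqrt\alpha-\sqrt\beta)^2\ \text{ if }\alpha\le4\beta.\tag{1}$$
We also have
$$h(\alpha,\beta')\le C\big[h(\alpha,\beta)+(\sqrt\beta-\sqrt{\beta'})^2\big]\quad\text{if }\tfrac14\le\beta/\beta'\le4.\tag{2}$$
Indeed, $h(\alpha,\beta')=h(\alpha,\beta)+h(\beta,\beta')+(\alpha-\beta)\log(\beta/\beta')$. By (1), $|\alpha-\beta|\le2\sqrt{\beta h(\alpha,\beta)}+h(\alpha,\beta)$. The logarithm is bounded in absolute value both by $\log4$ and by $C|\sqrt\beta-\sqrt{\beta'}|/\sqrt\beta$.

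### A.1 One order statistic

Put $v=kl/m$, which lies between $(k\wedge l)/2$ and $k\wedge l$, and put $\Psi_x(y)=h(k,k-y)+h(l,l+y)$. For $\lambda\ge0$, let $y_x(\lambda)\in[0,k)$ solve $\Psi_x(y)=\lambda$. Define
$$b_x(\lambda)=\frac{k-y_x(\lambda)}m,\qquad Q_x(\lambda)=\mathbb P(\xi_x\le b_x(\lambda)).$$
Thus $b_x(\lambda)$ is the threshold of exponent $\lambda$.

**Lemma 9 (Tails).**

1. *For $\lambda,t\ge0$, $Q_x(\lambda+t)\le e^{-t}Q_x(\lambda)$ and $\mathbb P(L_x(\xi_x)\ge t)\le e^{-t}$.*
2. *For $\lambda\ge1$ and $D=\lambda\wedge k$, we have $y_x(\lambda)\asymp\sqrt{vD}+D$ and $Q_x(\lambda)\asymp e^{-\lambda}/(\sqrt D+D/\sqrt l)$. In particular $Q_x(\lambda)\ge ce^{-\lambda}/\lambda$.*
3. *The function $y_x$ is increasing and concave. For fixed $\lambda>0$, $\log y_x(\lambda)$ is $1$-Lipschitz in each of $\log k$ and $\log l$.*

We refer to these parts as (i), (ii) and (iii).

*Proof.* On $[0,k)$ the function $\Psi_x$ is increasing and convex, with
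$$\partial_y\Psi=\frac y{k-y}+\frac y{l+y}.$$
Treat $k,l$ as real, and let $\psi(r)=r-1-\log r\in[0,(r-1)^2/r]$. Then
$$-\partial_k\Psi=\psi\Big(\frac k{k-y}\Big)\le\frac{y^2}{k(k-y)},\qquad-\partial_l\Psi=\psi\Big(\frac l{l+y}\Big)\le\frac{y^2}{l(l+y)}.$$
Hence $0\le\partial y/\partial k\le y/k$ and $0\le\partial y/\partial l\le y/l$, which proves (iii).

The density of $\xi_x$ is $c_xe^{-L_x(u)}/(u(1-u))$, where $c_x\asymp\sqrt v$ by Stirling's formula. Since $L_x'(u)=-(k-mu)/(u(1-u))$,
$$Q_x(\lambda)=c_x\int_\lambda^\infty\frac{e^{-s}}{y_x(s)}\,ds .$$
This gives the first part of (i). The second follows on adding the upper tail, which is the lower tail for $(l,k)$.

For $s\ge\lambda\ge1$ we have $y_x(\lambda)\le y_x(s)\le y_x(\lambda)s/\lambda$, so $Q_x(\lambda)\asymp\sqrt v\,e^{-\lambda}/y_x(\lambda)$. For $y\le k/2$,
$$\Psi_x(y)\asymp\frac{y^2}k+\frac{y^2}{l+y}\asymp\frac{y^2}{v+y},$$
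and in particular $\Psi_x(k/2)\asymp k$. If $y_x(\lambda)\le k/2$, then $D\asymp\lambda$ and $y_x(\lambda)\asymp\sqrt{v\lambda}+\lambda$. Otherwise $y_x(\lambda)\asymp k\asymp D$. Since $1/v=1/k+1/l$ and $D\le k$, part (ii) follows. ∎

### A.2 Two order statistics

For $\theta>0$, let
$$f_\theta(i,i')=\frac{\theta\,|i-i'|}{\theta+i\vee i'}\le\min\Big\{|i-i'|,\ \theta\frac{|i-i'|}{i\vee i'}\Big\}.\tag{3}$$
This is a metric, as it equals $\theta(1-e^{-|\log(\theta+i)-\log(\theta+i')|})$. It is increasing and $1$-Lipschitz in $\theta$, and $|\theta\wedge i-\theta\wedge i'|\le2f_\theta(i,i')$.

Let $x=(k,l)$ and $x'=(k',l')$ be entries with exponents $\Lambda,\Lambda'\in[1,\infty)$. Write $D=\Lambda\wedge k$, $D'=\Lambda'\wedge k'$, $p=\mathbb P(A_x)$ and $p'=\mathbb P(A_{x'})$. Define
$$d(x,x')=|\Lambda-\Lambda'|+f_\Lambda(k,k')+f_D(l,l').$$
The properties of $f_\theta$ give
$$|D-D'|\le2d(x,x'),\qquad d(x',x)\le4d(x,x').\tag{4}$$

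**Lemma 10 (Short-range decorrelation).** $\mathbb P(A_x\cap A_{x'})\le C(p+p')e^{-c\,d(x,x')}$.

*Proof.* By (4) we may assume $\Delta=m'-m\ge0$. Write $u=\xi_x$ and $u'=\xi_{x'}$.

**Step 1: two decompositions.** Among the $\Delta$ additional observations, let $Z$ fall below $u$ and $W=\Delta-Z$ above. Put $x''=(K,M)=(k+Z,l+W)$ and $\pi=K/m'$, so that $u=\xi_{x''}$. The variable $K$ depends only on the ranks in the larger sample. It is therefore independent of the order statistics of that sample. Define
$$J=h(Z,\Delta u)+h(W,\Delta(1-u)),$$
$$H=h(k,m\pi)+h(l,m(1-\pi))+h(Z,\Delta\pi)+h(W,\Delta(1-\pi)),$$
both being $0$ if $\Delta=0$. Expanding the logarithms gives
$$L_x(u)+J=L_{x''}(u)+H.\tag{5}$$

If $K\ne k'$, the points $u,u'$ cut $[0,1]$ into intervals of lengths $w_1,w_2,w_3$. Given $K$, these lengths are Dirichlet with parameters $\nu_1=K\wedge k'$, $\nu_2=|K-k'|$ and $\nu_3=M\wedge l'$. Let
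$$G_{12}=L_{(\nu_1,\nu_2)}\Big(\frac{w_1}{w_1+w_2}\Big),\qquad G_{23}=L_{(\nu_2,\nu_3)}\Big(\frac{w_2}{w_2+w_3}\Big).$$
Given $K$, the variable $G_{23}$ is independent of $w_1$, and $G_{12}$ is independent of $w_1+w_2$. Set $(G,G')=(G_{23},G_{12})$ if $K<k'$, and exchange the two if $K>k'$. Set $G=G'=0$ if $K=k'$. Splitting $\sum_ih(\nu_i,m'w_i)$ in two ways gives $L_{x''}(u)+G=L_{x'}(u')+G'$. Together with (5), this yields
$$\Lambda+T=\Lambda'+T',\tag{6}$$
where
$$T=(L_x(u)-\Lambda)+J+G,\qquad T'=(L_{x'}(u')-\Lambda')+H+G'.$$

**Step 2: exponential moments.** By Lemma 9(i),
$$\mathbb E\big[e^{(L_x(u)-\Lambda)/2}\mid A_x\big]\le2,\qquad\mathbb E\big[e^{G/2}\mid u,K\big]\le2,$$
and the same holds for the primed quantities. Given $u$, the variable $Z$ is binomial, so Chernoff's bound gives $\mathbb P(J\ge t\mid u)\le2e^{-t}$ and $\mathbb E[e^{J/2}\mid u]\le3$. Hence $\mathbb E[e^{T/2}\mid A_x]\le12$.

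By (5), $H\le L_x(u)+J$, so $\mathbb Ee^{H/2}\le6$. As $H$ is a function of $K$, it is independent of $u'$. Hence $\mathbb E[e^{T'/2}\mid A_{x'}]\le24$.

By Markov's inequality, it now suffices to prove that $d(x,x')\le Ct$ on $A_x\cap A_{x'}$, where $t=T\vee T'$. On this event all terms of $T$ and $T'$ are nonnegative. By (5) and (6),
$$J,\ H,\ G,\ G',\ |\Lambda-\Lambda'|\le t,\qquad L_{x''}(u),\ L_{x'}(u')\ge\Lambda-t.\tag{7}$$

**Step 3: the change of rank.** We show that $f_\Lambda(K,k')+f_\Lambda(M,l')\le Ct$. This is clear from (3) if $\nu_2\le16t$, so assume $\nu_2>16t$. With $\gamma=\frac{\nu_1+\nu_2}{w_1+w_2}$ and $\gamma'=\frac{\nu_2+\nu_3}{w_2+w_3}$,
$$G_{12}=h(\nu_1,\gamma w_1)+h(\nu_2,\gamma w_2),\qquad G_{23}=h(\nu_2,\gamma'w_2)+h(\nu_3,\gamma'w_3).$$
By (1), both $\sqrt{\gamma w_2}$ and $\sqrt{\gamma'w_2}$ are within $\sqrt t$ of $\sqrt{\nu_2}$. Therefore $\gamma'/\gamma\in[1/4,4]$ and $(\sqrt{\gamma'/\gamma}-1)^2\le Ct/\nu_2$.

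The function $r\mapsto h(\nu_1,rw_1)+h(\nu_2+\nu_3,r(1-w_1))$ is minimal at $r=m'$. We compare with $r=\gamma'$, and use (2) and $\gamma w_1\le\nu_1+\nu_2$:
$$L_{(\nu_1,\nu_2+\nu_3)}(w_1)\le h(\nu_1,\gamma'w_1)\le Ct\,\frac{\nu_1+\nu_2}{\nu_2}.$$
The left side is $L_{x''}(u)$ or $L_{x'}(u')$, hence at least $\Lambda-t$. Thus $f_\Lambda(K,k')\le\Lambda\nu_2/(\nu_1+\nu_2)\le Ct$. Exchanging the first and third intervals gives the bound on $f_\Lambda(M,l')$.

**Step 4: the change of sample size.** We show that $f_\Lambda(k,K)+f_D(l,M)\le Ct$, and we may assume $\Delta>0$. Let $\mathrm{He}(r,r')$ be the Euclidean distance between $(\sqrt r,\sqrt{1-r})$ and $(\sqrt{r'},\sqrt{1-r'})$. By (1) and (7),
$$\mathrm{He}(k/m,\pi)^2\le t/m,\qquad\mathrm{He}(Z/\Delta,\pi)^2\le t/\Delta,\qquad\mathrm{He}(Z/\Delta,u)^2\le t/\Delta.$$
The triangle inequality gives
$$\mathrm{He}(\pi,u)^2\le4t/\Delta,\qquad m\,\mathrm{He}(k/m,u)^2\le8t\,m'/\Delta.\tag{8}$$
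Recall that $mu\le k$. If $mu\ge k/4$, then $m\,\mathrm{He}(k/m,u)^2\ge\Lambda/9$ by (1). Otherwise this quantity is at least $k/4$. In both cases,
$$D\Delta/m'\le Ct.\tag{9}$$

If $W\le16t$, then $f_D(l,M)\le16t$. Otherwise $H\le t$ and (1) give $\Delta(1-\pi)\ge W/2$, that is, $W/M\le2\Delta/m'$. Then $f_D(l,M)\le Ct$ by (3) and (9).

If $Z\le16t$, then $f_\Lambda(k,K)\le16t$. Otherwise $\sqrt{\Delta\pi}$ and $\sqrt{\Delta u}$ are both within $\sqrt Z/4$ of $\sqrt Z$. Hence $Z/K\le2\Delta/m'$ and $\pi/u\in[1/4,4]$. We apply (2) to the first term of $L_x(u)$ and (1) to the second, and then use (8):
$$\Lambda\le L_x(u)\le C\big[h(k,m\pi)+m\,\mathrm{He}(\pi,u)^2+m\,\mathrm{He}(k/m,u)^2\big]\le Ct\,m'/\Delta.$$
So $f_\Lambda(k,K)\le\Lambda Z/K\le Ct$.

Steps 3 and 4, the triangle inequality and $f_D\le f_\Lambda$ give $d(x,x')\le Ct$. ∎

**Lemma 11 (Long-range decorrelation).** *With $g(x,x')=|\log(k/k')|\vee|\log(l/l')|$,*
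$$\mathrm{Cov}(\mathbf 1_{A_x},\mathbf 1_{A_{x'}})\le\sqrt{pp'}\,e^{-g(x,x')/6}.$$

*Proof.* Assume $m\le m'$, and put $\tau=\log(m'/m)$ and $s=|\log(k/l)-\log(k'/l')|$. Since $\log(k/m)$ and $\log(l/m)$ are $1$-Lipschitz in $\log(k/l)$, we have $g\le\tau+s$. We use two known facts.

First, conditioning a symmetric function of $n'$ i.i.d. variables on the first $n$ of them multiplies its variance by at most $n/n'$. This is immediate from the Hoeffding decomposition (see Dembo et al., 2001). The covariance is thus at most $\sqrt{pp'}\,e^{-\tau/2}$.

Second, for a uniform sample of size $m'-1$ and ranks $i\le j$, any functions of the two order statistics have correlation at most
$$\rho_{ij}=\rho_{ji}=\sqrt{\frac{i(m'-j)}{j(m'-i)}}$$
(see Székely and Móri, 1985). Indeed, the two conditional expectation operators preserve the degree of polynomials. Their composition is self-adjoint, with eigenvalues $\prod_{r=0}^{N-1}\frac{(i+r)(m'-j+r)}{(j+r)(m'-i+r)}$ for $N\ge1$ on centred functions.

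We condition on the variable $K$ of Lemma 10, which is independent of the order statistics of the larger sample. By the second fact and the Cauchy–Schwarz inequality, the covariance is at most $\sqrt{pp'}\,(\mathbb E\rho_{Kk'}^2)^{1/2}$. If $k/l\le k'/l'$, then $M\ge l$ and $\mathbb EK=km'/m$ give
$$\mathbb E\rho_{Kk'}^2\le\frac{l'}{k'}\,\mathbb E\frac KM\le e^{\tau-s}.$$
The other case is symmetric. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $\sqrt{pp'}\,e^{-(\tau+s)/6}$. ∎

### A.3 The lower bound of Theorem 4

Fix an entry $x$ and $T\ge1$. We claim that the entries $x'$ with $d(x,x')\vee g(x,x')\le T$ lie in at most $CT^5$ cells.

Let $\theta\ge1$ and $0<\theta'\le\theta+2T$. The integers $i'$ with $f_\theta(i,i')\le T$ and $|\log(i/i')|\le T$ give at most $CT^2$ values of $\lfloor\theta'\log i'\rfloor$. If $\theta\le4T$, this holds because $\theta'\le6T$. If $\theta>4T$, then $\theta'\le2\theta$ and $|i-i'|\le T+T(i\vee i')/\theta$. So either $|i-i'|\le2T$ or $|\log(i/i')|\le4T/\theta$, and each alternative leaves at most $CT$ values.

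The first coordinate of the cell of $x'$ takes at most $2T+2$ values. We apply the preceding count to the second coordinate with $\theta=\Lambda$, and then, using (4), to the third with $\theta=D$. This proves the claim.

Choose in each cell an entry of largest probability. Keep finitely many of these entries, and let $\mathcal N$ be the number that fail. By Lemmas 10 and 11, (4) and the claim,
$$\mathrm{Var}\,\mathcal N\le C\sum_x\mathbb P(A_x)\sum_{x'}e^{-c\,(d\vee g)(x,x')}\le C\,\mathbb E\mathcal N,$$
where the sums run over the kept entries. Hence
$$\delta(a)\ge\mathbb P(\mathcal N>0)\ge\frac{(\mathbb E\mathcal N)^2}{\mathbb E\mathcal N^2}\ge\frac{\mathbb E\mathcal N}{\mathbb E\mathcal N+C}.$$
It remains to let $\mathbb E\mathcal N$ increase to $S(a)$. ∎

### A.4 Covering a cell

**Lemma 12 (Cost of a cell).** *There is an absolute constant $j_0$ such that every cell $\mathcal C$ with $j\ge j_0$ is covered by finitely many boxes with $w_R>0$, of total cost at most $C\max_{x\in\mathcal C}\mathbb P(A_x)$.*

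*Proof.* We choose absolute constants in this order: $C_0$ large, $j_0$ large, and $\eta$ small with $1/\eta$ an integer. Let $D=j\wedge k$, which is constant on $\mathcal C$. Split $\mathcal C$ into at most $\eta^{-2}$ pieces whose bounding rectangles $[k_1,k_2]\times[l_1,l_2]$ satisfy $k_2/k_1\le e^{\eta/j}$ and $l_2/l_1\le e^{\eta/D}$. We build one box for each piece.

**The box.** For an integer point $x=(k_x,l_x)$ of the rectangle, write $m_x=k_x+l_x$, $n_x=m_x-1$, $y_x=y_x(j)$ and $b_x=b_x(j)$. The letters $k,l,m,n,v,Y,b$ denote the values at the corner $(k_2,l_2)$, with $Y=y_{(k,l)}(j)$. Take
$$n_1=k_1+l_1-1,\qquad n_2=n,\qquad I=[u_1,u_2]=[\min_xb_x,\ \max_xb_x],$$
$$\epsilon=\min_x\Big(\frac{k_x}{n_x}-b_x\Big)-\frac\eta n .$$
Since $a_x\le b_x$ on the piece, this box covers it.

Put $\sigma=Y/D$. By Lemma 9(ii), $\sigma\asymp1+\sqrt{v/D}$, and so $k\wedge(l+Y)\le CD\sigma^2$. By Lemma 9(iii), each of $k_x,l_x,m_x,n_x,y_x$ varies by a factor $1+O(\eta/D)$ over the rectangle. From $b_x=(k_x-y_x)/m_x$ and $1-b_x=(l_x+y_x)/m_x$ we deduce
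$$m(u_2-u_1)\le C\eta\sigma^2,\qquad q_I(n_2-n_1)\le C\eta\sigma^2,\qquad\frac{1-u_2}{1-u_1}\ge1-\frac{C\eta}D.\tag{10}$$
Since $k_x-n_xb_x=y_x+b_x$, it follows that
$$w_R\ge Y+b-C\sqrt\eta\,\sigma=k-nb-C\sqrt\eta\,\sigma.\tag{11}$$
This is positive for small $\eta$, because $Y\ge\sigma$. With $N(u)=nU_n(u)$, the cost of the box is $2\mathbb P(E)$, where
$$E=\{\exists u\in I:\ N(u)-nu>w_R\}.$$

**Case 1: $v\le C_0j$.** Here $\sigma$ is bounded. For small $\eta$, (10) and (11) give $nu_1+w_R>k-1$. Thus $E$ implies $\xi_{(k,l)}\le u_2$.

Choose $x$ with $u_2=b_x$. Keeping $u_2$ fixed, we move the index continuously from $x$ to $(k,l)$. At an intermediate index $(\tilde k,\tilde l)$, put $\tilde y=\tilde k-(\tilde k+\tilde l)u_2$. The partial derivatives of $L_{(\tilde k,\tilde l)}(u_2)$ are $-\log(1-\tilde y/\tilde k)$ and $-\log(1+\tilde y/\tilde l)$.

First increase $\tilde l$. Then $\tilde y$ decreases from $y_x$, and $L$ drops by at most $y_x\log(l/l_x)\le C\eta\sigma\le1$. In particular $L$, and hence $\tilde y$, stays positive. Next increase $\tilde k$, which increases both $\tilde y$ and $L$. Therefore $\mathbb P(E)\le Q_{(k,l)}(j-1)$.

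**Case 2: $v>C_0j$.** Here $D=j$ and $\sigma\asymp\sqrt{v/j}$. Also $Y\asymp\sqrt{vj}$, so $Y\le v/8$ for $C_0$ large.

On $E$, let $\tau$ be the first point of $I$ where $N(u)-nu>w_R$. Given the path up to $\tau$, the increment $N(u_2)-N(\tau)$ is binomial. By (10) and (11), the conditional mean of $N(u_2)-nu_2$ is
$$(N(\tau)-n\tau)\frac{1-u_2}{1-\tau}\ge Y-C\sigma.$$
A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So, for an absolute constant $C_1$,
$$\mathbb P(E)\le2\,\mathbb P(N(u_2)\ge k^*),\qquad k^*=\lceil mu_2+Y-C_1\sigma\rceil.$$

Since $k=mb+Y$, we have $|k^*-k|\le C\sigma^2\le Cv/j$. For $j\ge j_0$, the coordinates of $x^*=(k^*,m-k^*)$ are therefore within a factor $1+O(1/j)$ of $(k,l)$. By Lemma 9(iii), $y^*=y_{x^*}(j)=Y+O(\sigma)$. It follows that $k^*-mu_2\ge y^*-C\sigma>0$ and $y^*\le k^*/2$. The latter gives $\Psi_{x^*}'(y^*)\le CY/v\le C/\sigma$. By convexity,
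$$L_{x^*}(u_2)=\Psi_{x^*}(k^*-mu_2)\ge j-C,$$
and so $\mathbb P(E)\le2Q_{x^*}(j-C)$.

In both cases, Lemma 9(ii) gives $\mathbb P(E)\le C\,Q_x(j+1)\le C\,\mathbb P(A_x)$ for any $x\in\mathcal C$. ∎

### A.5 End of the proofs

By Lemma 9(ii), an entry of exponent at most $\lambda$, with $\lambda\ge1$, has probability at least $ce^{-\lambda}/\lambda$. So for $\delta(a)$ below an absolute constant, all exponents are at least $j_0\vee c\log(1/\delta(a))$.

**Theorem 4.** The lower bound is proved in A.3, and the estimate of $\mathbb P(A_x)$ is Lemma 9(ii). For every cell,
$$\mathbb P\Big(\bigcup_{x\in\mathcal C}A_x\Big)\le C\max_{x\in\mathcal C}\mathbb P(A_x).\tag{12}$$
This follows from Lemmas 1 and 12 if $j\ge j_0$, and from $\mathbb P(A_x)\ge c$ otherwise. Summing over cells gives the upper bound.

**Theorem 2.** Lemma 12 provides a cover of cost at most $CS(a)$. The lower bound of Theorem 4 gives $S(a)\le C\delta(a)$ when $\delta(a)\le1/2$.

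**Corollary 3.** For an integer $t\ge1$, let $a'_x=b_x(\Lambda_x+t)$, keeping zero entries at zero. The entries of one cell of $a$ fall in at most $(t+2)^2$ cells of $a'$. By Lemma 9(i), $S(a')\le(t+2)^2e^{-t}S(a)$. For a large absolute $t$, Lemma 12 therefore covers $a'$ at cost at most $\delta$. By concavity, $y_x(\Lambda_x+t)\le(1+t/\Lambda_x)\,y_x(\Lambda_x)$, and $\Lambda_x\ge c\log(1/\delta)$.

**Corollary 5.** If $S(a)<\infty$, apply the Borel–Cantelli lemma to (12), recalling that cells are finite. If $S(a)=\infty$, the sum stays infinite after deleting the entries with $n\le N$. By Theorem 4, a failure then occurs after time $N$ almost surely, for every $N$. ∎
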